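# THE EXACT EXPONENT IN KOLMOGOROV'S UNIFORM LIMIT THEOREM FOR EMPIRICAL PROCESSES INDEXED BY VAPNIK–ČERVONENKIS CLASSES OF SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to a logarithmic factor, how well the empirical process of $n$ i.i.d. observations over a countable VC class of sets can be approximated by an infinitely divisible process, uniformly in the law of the observations. The distance is the largest difference between the probabilities of staying between two boundaries. For a class of dimension $V$, an explicit shifted compound Poisson process is within $K(V\log n)^8n^{-1/3}$. For the empirical distribution function of a continuous law and $n$ large, no infinitely divisible process is closer than a constant times $n^{-1/3}$. Thus the optimal exponent is $1/3$, in contrast with Arak's exponent $2/3$ for real random variables.

**Keywords:** Empirical processes, triangular arrays, VC classes, infinitely divisible approximation.

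**AMS subject classification:** 60E07, 60F17, 60B12.

**1. Introduction.** Let $\{X_j\}_{j=1}^\infty$ be i.i.d. random variables with law $P$ on a measurable space $(S,\mathcal S)$. Let $\mathcal C\subset\mathcal S$ be a countable class of VC dimension at most $V\ge1$, that is, a class which shatters no set of $V+1$ points. Let

$$Z_n(C):=\sum_{j=1}^n I_C(X_j),\qquad C\in\mathcal C. \tag{1.1}$$

Both $P$ and $\mathcal C$ may depend on $n$, so (1.1) is the row sum of a triangular array.

Arcones (1999) gave sufficient conditions for row sums of manageable triangular arrays to converge weakly to limits which need not be Gaussian. For infinitesimal arrays these limits are infinitely divisible. His conditions involve an envelope, finite partitions of the index set and convergence of the finite dimensional distributions. For real i.i.d. summands, Kolmogorov (1956) discovered that closeness to an infinitely divisible law requires no conditions at all, and the best uniform rate became a classical problem. We solve the corresponding problem for the processes in (1.1), up to a power of $\log n$.

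DEFINITION 1.1. *For real processes $Z$ and $D$ indexed by a countable set $T$, let*

$$\rho(Z,D):=\sup_{a,b}\big|\Pr\{a(t)\le Z(t)\le b(t)\text{ for all }t\}-\Pr\{a(t)\le D(t)\le b(t)\text{ for all }t\}\big|,$$

*where $a,b:T\to[-\infty,\infty]$. We call such events bands. A process is infinitely divisible if all its finite dimensional distributions are.*

The distance $\rho$ is unchanged by centering or rescaling each coordinate. It dominates the Kolmogorov distance between the laws of any weighted supremum of the two processes.

Let $\Delta(n,V)$ be the supremum, over all $S$, $P$ and $\mathcal C$ as above, of the distance from $Z_n$ to the set of infinitely divisible processes. We prove that there are universal constants $\kappa,K>0$ and $n_0$ such that

$$\kappa\, n^{-1/3}\le\Delta(n,V)\le K(V\log n)^8\,n^{-1/3},\qquad n\ge n_0,\ V\ge1. \tag{1.2}$$

The approximating process is explicit. For $n\ge9$, put

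$$\alpha:=n^{-1/3},\qquad \chi(p):=\min\Big(1,\max\Big(0,\frac{p-\alpha}{1-2\alpha}\Big)\Big).$$

Then $\chi(P(C))$ is the $\alpha$-trimmed mean of $I_C(X_1)$. Let $N$ be a Poisson variable with mean $n$, independent of $\{X_j\}$, and let

$$D_n(C):=n\chi(P(C))+\sum_{j=1}^N\big(I_C(X_j)-\chi(P(C))\big). \tag{1.3}$$

Neither of the usual centerings would work. Without centering, the variance is wrong for large sets. With centering at $P(C)$, the atoms are misplaced for sets of probability of order $1/n$.

For real summands, Kolmogorov (1956, 1963) obtained the rates $n^{-1/5}$ and $n^{-1/3}$. The second one is attained by suitably centered accompanying laws (Le Cam, 1965; Ibragimov and Presman, 1973). Arak (1981) showed that the best infinitely divisible approximation has the exact order $n^{-2/3}$; see Arak and Zaitsev (1988). By (1.2), this improvement does not extend to processes. The lower bound already holds for the empirical distribution function, although each of its coordinates can be approximated at Arak's rate.

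In $\mathbb R^d$, Presman (1973) obtained the bound $c(d)n^{-1/3}$ for distribution functions. Götze and Zaitsev (2023) treat symmetric laws and rare events on polyhedra, with constants depending on the number of faces. Zaitsev (2023) compares successive convolutions on convex sets, with constants depending on the law. These results do not give (1.2), since a band may have infinitely many faces and $P$ is arbitrary. Gaussian approximation on rectangles with arbitrary correlations, as in Chernozhukov, Chetverikov, Kato and Koike (2022), needs lower bounds on the variances. No Gaussian approximation is possible for sets of probability of order $1/n$.

The upper bound is proved in Section 2. We use the classical telescoping comparison with accompanying laws, and the smooth maximum used by Chernozhukov, Chetverikov and Kato (2015). The main tool is Lemma 2.3. Its first inequality is a Poisson relative of the anti-concentration bound of those authors and of the sensitivity bound of Kane (2014). Its second inequality says that two essentially different constraints are rarely close to being violated together. The Gaussian analogue of the identity behind it is the second order Stein formula (see Bellec and Zhang, 2021). Faces of higher codimension also appear in the Gaussian work of Fang, Koike, Liu and Zhao (2023).

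The lower bound is proved in Section 3. Section 4 applies the upper bound to weighted triangular arrays. We do not treat general classes of real functions, and we make no claim that the power 8 in (1.2) is optimal.

**2. Approximation of the row sums by an infinitely divisible process.** We write $x\lesssim y$ if $x\le Ky$ for a universal constant $K$. We write $Pf=\int f\,dP$, and $\|\cdot\|$ for the supremum norm of a vector or a function.

THEOREM 2.1. *Let $\mathcal C$ be a countable class of measurable sets of VC dimension at most $V\ge1$, and let $n\ge9$. Then, for every law $P$,*

$$\rho(Z_n,D_n)\lesssim (V\log n)^8n^{-1/3}.$$

We first consider finitely many one-sided constraints. Let $T$ be a nonempty finite set. For $t\in T$, let $\epsilon_t\in\{-1,1\}$ and let $C_t$ be a set with $p_t:=P(C_t)\le1/2$. Put $c_t:=\chi(p_t)$ and $\zeta_t:=I_{C_t}-c_t$. Observe that $c_t\ge0$ and $0\le p_t-c_t\le\alpha$.

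Call $t$ *small* if $p_t\le\alpha/4$, and *large* otherwise. Let $h\in\mathbb R^T$ be the indicator of the large indices. For $b\in\mathbb R^T$, let

$$A_i(b):=\Big\{\epsilon_t\sum_{j=1}^i\zeta_t(X_j)\le b_t\text{ for all }t\in T\Big\}.$$

PROPOSITION 2.2. *Let $n\ge9$ and $L:=\log(n|T|)$. For every $b\in\mathbb R^T$ and either sign,*

$$|\Pr A_n(b)-\Pr A_N(b\pm h)|\lesssim L^8\alpha .$$

To prove this we may assume that $L^8\alpha\le1$, and we do so in the next four lemmas. Put

$$m:=\lceil n^{2/3}\rceil,\qquad q:=\lceil10L\rceil,\qquad R:=2q.$$

Then $\alpha\le1/4$, $m\le n/2$ and $m\alpha\ge L$. Define $y:S\to\mathbb R^T$ by

$$y_t:=\epsilon_t\zeta_t/\sigma_t,\qquad \sigma_t:=\begin{cases}1/R,& t\text{ small},\\ R(p_t/\alpha)^{1/2},& t\text{ large}.\end{cases}$$

Since $p_t/2\le P\zeta_t^2\le p_t$, we have

$$|y_t|\le1,\qquad \frac{\alpha}{2R^2}\le Py_t^2\le\frac{\alpha}{R^2}\qquad(t\text{ large}), \tag{2.1}$$

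and, for every $t$,

$$|y_t|\le R,\qquad Py_t^2\le R^2\alpha,\qquad |Py_t|\le\min(R\alpha,\,4R\,Py_t^2). \tag{2.2}$$

Let $T_0:=T\cup\{0\}$, and give every vector of $\mathbb R^T$ the coordinate zero at the new index $0$. For $s\in T$ and $t\in T_0$, put

$$\Phi(z):=\log\sum_{r\in T_0}e^{z_r},\qquad \pi_t(z):=e^{z_t-\Phi(z)},\qquad g:=\pi_0,\qquad w_s:=\pi_0\pi_s,\qquad w_{st}:=\pi_0\pi_s\pi_t .$$

The function $g$ is a smooth version of the indicator of the negative orthant. The Hessian of $\Phi$ is the covariance form of the probability vector $\pi$. Writing $\partial_u$ for the derivative in the direction $u$, we have

$$\partial_ug=-\sum_{s}u_sw_s,\qquad \partial_u^2g=\sum_{s\in T}\sum_{t\in T_0}(2u_su_t-u_s^2)w_{st},\qquad |\partial_u^2g|\le\sum_su_s^2w_s\le\partial_u^2\Phi . \tag{2.3}$$

A translation by $a$ changes each $\pi_t$ by a factor of at most $e^{2\|a\|}$. Considering $0\le\theta\le1/R$, we get, for all $z$ and $x$,

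$$w_{st}(z)\lesssim R\int_0^1w_{st}(z+\theta y(x))\,d\theta . \tag{2.4}$$

The same holds for $w_s=\sum_{t\in T_0}w_{st}$.

On bounded functions, define the commuting operators

$$Fk(z):=\int k(z+y(x))\,P(dx),\qquad G:=F-I.$$

Fix $\lambda\in[m,n]$ and $z_0\in\mathbb R^T$. Let $\Pi$ be a Poisson process with intensity $\nu:=\lambda P$, and let $W:=z_0+\int y\,d\Pi$. Then $Ek(W)=e^{\lambda G}k(z_0)$. All the bounds below are uniform in $z_0$.

The Mecke formula (Last and Penrose, 2018, Theorem 4.1) states that $E\int H(x,\Pi)\,\Pi(dx)=\int EH(x,\Pi+\delta_x)\,\nu(dx)$ for integrable $H$. In particular, for bounded $\eta$ and $k$,

$$\int\eta(x)\,E[k(W+y(x))-k(W)]\,\nu(dx)=E\Big[k(W)\int\eta\,d(\Pi-\nu)\Big]. \tag{2.5}$$

Let $\eta_t:=I_{C_t}$ if $p_t\le\alpha/2$, and $\eta_t:=(\alpha/p_t)^{1/2}(I_{C_t}-p_t)$ otherwise. Let $U$ be the maximum of $|\int\eta\,d(\Pi-\nu)|$ over the functions $\eta\in\{y_t,\eta_t:t\in T\}$. Finally, put

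$$\Lambda:=L^3\lambda\alpha,\qquad d_{sr}(x,x'):=y_s(x')y_r(x)-y_r(x')y_s(x),$$

$$J(z):=\int\!\!\int_0^1\partial^2_{y(x)}\Phi(z+\theta y(x))\,d\theta\,P(dx).$$

LEMMA 2.3. *With the above notation,*

$$\lambda EJ(W)\lesssim\Lambda^{1/2},\qquad \lambda E[UJ(W)]\lesssim\Lambda, \tag{2.6}$$

*and*

$$\sum_{s,r\in T}\iint d_{sr}(x,x')^2\int_0^1\!\!\int_0^1Ew_{sr}\big(W+\theta y(x)+\theta'y(x')\big)\,d\theta\,d\theta'\,\nu(dx)\,\nu(dx')\lesssim\Lambda . \tag{2.7}$$

PROOF. Each function $\eta$ in the definition of $U$ satisfies $|\eta|\le R$ and $\int\eta^2d\nu\le R^2\lambda\alpha$. By Bernstein's inequality,

$$\Pr\{U>R((2\lambda\alpha\tau)^{1/2}+\tau)\}\le4|T|e^{-\tau},\qquad\tau>0.$$

Since $\lambda\alpha\ge L\ge\log n$, it follows that $E(U-K\Lambda^{1/2})^+\lesssim n^{-3}$ for a universal $K$. Bernstein's inequality also gives $E\max_t\int y_t^2\,d\Pi\lesssim\Lambda$.

Let $U_t:=\int y_t\,d(\Pi-\nu)$. By (2.5),

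$$\lambda EJ(W)=\sum_{t\in T}\int y_t(x)E[\pi_t(W+y(x))-\pi_t(W)]\,\nu(dx)=E\sum_{t\in T}\pi_t(W)U_t\le EU .$$

As $0\le\lambda J\le nR^2$, both bounds in (2.6) follow.

For (2.7), let $\varphi(\theta,\theta'):=\Phi(W+\theta y(x)+\theta'y(x'))$, and denote its partial derivatives by subscripts. Its Hessian determinant is the Gram determinant of $1,y(x),y(x')$ in $L_2(\pi)$. In the Cauchy–Binet expansion of this determinant, keep only the triples of indices containing $0$. This gives

$$\varphi_{11}\varphi_{22}-\varphi_{12}^2\ge\frac12\sum_{s,r\in T}d_{sr}(x,x')^2\,w_{sr}\big(W+\theta y(x)+\theta'y(x')\big).$$

On the other hand, integration by parts shows that the integral of $\varphi_{11}\varphi_{22}-\varphi_{12}^2$ over the unit square equals

$$\int_0^1[\varphi_1\varphi_{22}]_{\theta=0}^{\theta=1}\,d\theta'+\int_0^1[\varphi_2\varphi_{11}]_{\theta'=0}^{\theta'=1}\,d\theta-\big[[\varphi_1\varphi_2]_{\theta=0}^{\theta=1}\big]_{\theta'=0}^{\theta'=1}.$$

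Take expectations and integrate against $\nu\otimes\nu$. By (2.5) in the variable $x$, the first term contributes

$$\int\!\!\int_0^1E\Big[\sum_{t\in T}U_t\,\big(\pi_t\,\partial^2_{y(x')}\Phi\big)(W+\theta'y(x'))\Big]d\theta'\,\nu(dx')\le\lambda E[UJ(W)].$$

The second term contributes the same amount. By two applications of the Mecke formula, the last term, with its sign, contributes

$$-E\sum_{s,t\in T}\pi_s(W)\pi_t(W)\Big(U_sU_t-\int y_sy_t\,d\Pi\Big)\le E\max_t\int y_t^2\,d\Pi .$$

Each of the three bounds is $\lesssim\Lambda$. $\square$

Next, for each $s\in T$, we isolate a part $f=f^{(s)}:S\to\mathbb R^T$ of the jump $y$ which does not move the coordinate $s$.

*Case I: $p_s\le\alpha/2$.* Put $f:=y\,I_{S\setminus C_s}$.

*Case II: $p_s>\alpha/2$.* Put $f:=y-\zeta_sv$, where $v_r:=P(y_r\mid C_s)-P(y_r\mid S\setminus C_s)$ for large $r$, and $v_r:=0$ for small $r$.

In both cases $f_s=0$. In Case II, (2.1) and the Cauchy–Schwarz inequality give

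$$0<\|v\|\le R^{-1}(2\alpha/p_s)^{1/2}\le1/q. \tag{2.8}$$

The next lemma uses the Lipschitz continuity of the centering $\chi$.

LEMMA 2.4. *For all $s,r\in T$ and $x\in S$,*

$$|P(f_rI_{C_s})|+|P(f_rI_{S\setminus C_s})|\lesssim R\,Pf_r^2, \tag{2.9}$$

$$f_r(x)^2\,Py_s^2\lesssim\int d_{sr}(x,x')^2\,P(dx'). \tag{2.10}$$

*In Case I we also have $f_r(x)^2y_s(x')^2\le d_{sr}(x,x')^2$ for all $x,x'$.*

PROOF. Consider Case I. The last assertion holds because $y_s$ vanishes off $C_s$, and it implies (2.10). If $p_r\le\alpha$, then $|f_r|\in\{0,1/\sigma_r\}$ and $\sigma_r\le R$, so $|f_r|\le Rf_r^2$. If $p_r>\alpha$, then $P(C_r\setminus C_s)\ge p_r/2$, so

$$Pf_r^2\ge\frac{\alpha}{8R^2},\qquad |Pf_r|\le\frac{\alpha+p_s}{\sigma_r}\le\frac{2\alpha}{R}.$$

This proves (2.9).

Consider Case II. Let $\delta$ be the squared $L_2(P)$ distance from $y_r$ to the functions of $I_{C_s}$. It is also the squared distance from $f_r$ to these functions, so $\delta\le Pf_r^2$. Let

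$$\beta:=\min\{P(C_r\triangle B):B\in\{\emptyset,C_s,S\setminus C_s,S\}\}.$$

Since $a(1-a)\ge\min(a,1-a)/2$ on $[0,1]$, we have $\delta\ge\beta/(2\sigma_r^2)$. We prove (2.9) together with

$$Pf_r^2\lesssim\delta. \tag{2.11}$$

If $r$ is small, then $f_r=y_r$, $|f_r|\le f_r^2$ and $\beta=p_r$, because $p_s\ge2p_r$. Both claims follow.

Let $r$ be large, and put $\psi(p):=p-\chi(p)$. Then $|\psi|\le\alpha$ and $\psi(1-p)=-\psi(p)$. The function $f_r$ has the same conditional mean $\mu$ on $C_s$ and on its complement. For either $B\in\{C_s,S\setminus C_s\}$,

$$\epsilon_r\s_r\mu=\psi(p_r)-\gamma_B\,\psi(P(B)),\qquad \gamma_B:=P(C_r\mid B)-P(C_r\mid S\setminus B),$$

where $\epsilon_r\s_r$ stands for the product $\epsilon_r\sigma_r$. We claim that $\sigma_r|\mu|\lesssim\alpha\beta/p_r$. This is clear if $\beta\ge p_r/4$.

Otherwise $\beta=P(C_r\triangle B)$ for some $B\in\{C_s,S\setminus C_s\}$. Then $|P(B)-p_r|\le\beta$, and both $B$ and its complement have probability at least $3p_r/4$. Hence $|1-\gamma_B|\lesssim\beta/p_r$. Also $|\psi'(p)|\lesssim\alpha/p$ almost everywhere on $(0,5/8]$, so $|\psi(p_r)-\psi(P(B))|\lesssim\alpha\beta/p_r$. The claim follows.

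Therefore

$$|\mu|\lesssim\delta\sigma_r\alpha/p_r\le2R\delta,$$

which gives (2.9). Since also $|\mu|\le2\alpha/\sigma_r\lesssim1/R$, we get $Pf_r^2=\delta+\mu^2\lesssim\delta$.

Finally, $d_{sr}(x,\cdot)=f_r(x)y_s-y_s(x)f_r$. Its $L_2(P)$ norm $Q(x)$ is at least $|y_s(x)|\delta^{1/2}$. By the triangle inequality and (2.11),

$$|f_r(x)|(Py_s^2)^{1/2}\le Q(x)+|y_s(x)|(Pf_r^2)^{1/2}\lesssim Q(x).$$

This is (2.10). $\square$

With $f=f^{(s)}$, define

$$\Theta_s(z):=\sum_{r\in T}\int f_r(x)^2\int_0^1w_{sr}(z+\theta y(x))\,d\theta\,\nu(dx).$$

LEMMA 2.5. *For each $s\in T$,*

$$\lambda\sum_{t\in T_0}\sup_{\|a\|\le1}|E\,Gw_{st}(W+a)|\lesssim E[Uw_s(W)]+R^2E\Theta_s(W)+e^{-5L}.$$

PROOF. For $t\in T_0$ and $i=0,1,2$, let

$$\Omega^i_t(z,u):=w_{st}(z)\Big(|u_t|^i+\sum_{r\in T_0}\pi_r(z)|u_r|^i\Big),$$

with $0^0=1$. Then $\sum_{t}\Omega_t^i(z,u)=2\sum_rw_{sr}(z)|u_r|^i$.

Fix $t$. Call a smooth function $k$ *regular* if $|\partial_u^ik(z)|\lesssim\Omega^i_t(z,u)$ for $i=0,1,2$, all $z$, and all $u$ with $u_s=0$. Translations by vectors of bounded norm preserve regularity. So do mixtures with respect to signed measures of bounded total variation.

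If $u_s=0$ and $\bar u:=\sum_r\pi_ru_r$, then

$$\partial_uw_{st}=w_{st}(u_t-3\bar u),\qquad \partial_u^2w_{st}=w_{st}\Big((u_t-3\bar u)^2-3\sum_r\pi_ru_r^2+3\bar u^2\Big).$$

These formulas remain valid at $z+a$ for complex $a$ with $\|a\|\le1$, where $|\pi_r(z+a)|\le e^2\pi_r(z)/\cos1$. So $w_{st}$ is regular. Moreover, by Cauchy's inequalities,

$$(j!\,\|v\|^j)^{-1}\partial_v^jw_{st}\ \text{ is regular, uniformly in }j\ge0\text{ and }v\ne0. \tag{2.12}$$

Let $k$ be regular and let $B\in\{C_s,S\setminus C_s\}$. Suppose that $y=a_B+f$ on $B$, where $a_B$ is a constant vector with $\|a_B\|\le1$. On $B$ we have $a_B+\theta f=\theta y+(1-\theta)a_B$. Hence Taylor's formula gives

$$\Big|\int_B[k(z+y(x))-k(z+a_B)]\,\nu(dx)\Big|\lesssim\mathcal E_t(z), \tag{2.13}$$

where

$$\mathcal E_t(z):=\sum_{B\in\{C_s,S\setminus C_s\}}\Omega^1_t\Big(z,\int_Bf\,d\nu\Big)+\int\!\!\int_0^1\Omega_t^2(z+\theta y(x),f(x))\,d\theta\,\nu(dx).$$

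By (2.9) and (2.4), $\sum_t\mathcal E_t\lesssim R^2\Theta_s$. Also $|T_0|\lambda2^{-q}\lesssim e^{-5L}$. So it suffices to show that, for $w:=w_{st}(\cdot+a)$ with $\|a\|\le1$,

$$\lambda|E\,Gw(W)|\lesssim E[Uw_{st}(W)]+E\mathcal E_t(W)+\lambda2^{-q}. \tag{2.14}$$

In Case I, split the integral defining $\lambda Gw$ into two parts. On $C_s$, apply (2.5) with $\eta=\eta_s$. On the complement, apply (2.13) with $a_B=0$. This gives (2.14).

In Case II, write $p=p_s$ and $c=c_s$, and let

$$Mk(z):=\int_0^1k(z+\theta v)\,d\theta .$$

We first invert $M$ approximately. Since

$$(I-M)k(z)=-\int_0^1(1-\theta)\,\partial_vk(z+\theta v)\,d\theta,$$

the function $(-2)^j(I-M)^jw$ is an average of translates of $\partial_v^jw$ by vectors of norm at most $j\|v\|$. By (2.8) and (2.12), it is regular, uniformly in $j\le q$. Put $k:=\sum_{j=0}^{q-1}(I-M)^jw$. Then $k$ is regular, and

$$|\partial_vk|\lesssim\|v\|\,w_{st},\qquad \|w-Mk\|=\|(I-M)^qw\|\lesssim2^{-q}.$$

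Thus we may replace $w$ by $Mk$ in (2.14). Define

$$H(z):=\frac1{1-p}\int_c^1k(z+\theta v)\,d\theta-\frac1p\int_0^ck(z+\theta v)\,d\theta .$$

This mixture has total variation at most 3 and total mass $(p-c)/(p(1-p))\le2\alpha/p$. So $H$ is regular and, by (2.8),

$$|H|\lesssim(\alpha/p+\|v\|)\,w_{st}\lesssim(\alpha/p)^{1/2}w_{st}. \tag{2.15}$$

From $k(z+v)-k(z)=\partial_vMk(z)$, we obtain

$$p(1-p)\big[H(z+(1-c)v)-H(z-cv)\big]=p\,Mk(z+(1-c)v)+(1-p)\,Mk(z-cv)-Mk(z).$$

Equivalently,

$$\int(I_{C_s}(x)-p)\big[H(z+\zeta_s(x)v)-H(z)\big]\nu(dx)=\int\big[Mk(z+\zeta_s(x)v)-Mk(z)\big]\nu(dx).$$

By (2.13), we may replace $\zeta_s(x)v$ by $y(x)$ on both sides, with an error $\lesssim\mathcal E_t(z)$. The right side becomes $\lambda GMk(z)$. By (2.5), the expectation of the left side at $z=W$ becomes

$$E\Big[H(W)\int(I_{C_s}-p)\,d(\Pi-\nu)\Big].$$

By (2.15), its absolute value is $\lesssim E[Uw_{st}(W)]$. This proves (2.14). $\square$

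LEMMA 2.6. *For $m\le\lambda\le n$,*

$$\|e^{\lambda G}G^2g\|\lesssim L^7\alpha/\lambda . \tag{2.16}$$

*Moreover,*

$$\|F^{n-m}Gg\|\lesssim L^4\alpha^2 . \tag{2.17}$$

PROOF. Let $\tilde y$ be $y$ with its small coordinates replaced by zero, so that $\|\tilde y(x)\|\le1$. By (2.3), at each point $x'$,

$$\begin{aligned}g(z+y)-g(z)={}&-\sum_{s\text{ small}}y_s\int_0^1w_s\big(z+\theta'y+(1-\theta')\tilde y\big)\,d\theta'-\sum_{s\text{ large}}y_sw_s(z)\\&+\sum_{s\text{ large}}\sum_{t\in T_0}(2y_s\tilde y_t-y_s^2)\int_0^1(1-\theta')\,w_{st}(z+\theta'\tilde y)\,d\theta'.\end{aligned}$$

Integrate against $\nu(dx')$, apply $\lambda G$, and take the expectation at $z=W$. The left side becomes $\lambda^2e^{\lambda G}G^2g(z_0)$.

For small $s$ we have $|y_s|\le y_s^2$. Apply Lemma 2.5 with $z_0+\theta'y(x')$ in place of $z_0$; this does not change $U$. The contribution of the small indices is at most a constant times

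$$1+\sum_{s\text{ small}}\int y_s(x')^2\int_0^1E\big[Uw_s(W+\theta'y(x'))+R^2\Theta_s(W+\theta'y(x'))\big]d\theta'\,\nu(dx').$$

By (2.3), Lemma 2.3 and the last assertion of Lemma 2.4, this is $\lesssim R^2\Lambda$.

For large $s$, write $w_s=\sum_tw_{st}$. After the integration in $x'$, each $w_{st}$ appears through a mixture of its translates by vectors of norm at most 1. By (2.1) and (2.2), the total variation of this mixture is at most

$$\lambda|Py_s|+\lambda P|2y_s\tilde y_t-y_s^2|\lesssim R\lambda Py_s^2 .$$

By Lemma 2.5, the contribution of the large indices is at most a constant times

$$1+R\sum_{s\text{ large}}\lambda Py_s^2\,\big(E[Uw_s(W)]+R^2E\Theta_s(W)\big).$$

By (2.4), (2.3) and (2.6), we have $\sum_s\lambda Py_s^2\,E[Uw_s(W)]\lesssim R\Lambda$. By (2.10), (2.4) and (2.7), we have $\sum_s\lambda Py_s^2\,E\Theta_s(W)\lesssim R\Lambda$. Altogether,

$$\lambda^2\|e^{\lambda G}G^2g\|\lesssim R^4\Lambda\lesssim L^7\lambda\alpha,$$

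which is (2.16).

For (2.17), Taylor's formula and (2.2)–(2.4) give $|Gg|\lesssim R^2J$. Let $W_l:=z_0+\sum_{j\le l}y(X_j)$ and $i:=n-m$. By exchangeability,

$$\begin{aligned}EJ(W_i)&=E\langle\nabla\Phi(W_{i+1})-\nabla\Phi(W_i),y(X_{i+1})\rangle\\&=\frac1{i+1}E\Big\langle\nabla\Phi(W_{i+1}),\sum_{j\le i+1}(y(X_j)-Py)\Big\rangle+E\langle\nabla\Phi(W_{i+1})-\nabla\Phi(W_i),Py\rangle .\end{aligned}$$

By Bernstein's inequality, the first term is $\lesssim L^{3/2}(\alpha/n)^{1/2}=L^{3/2}\alpha^2$. By the Cauchy–Schwarz inequality for the Hessian of $\Phi$, the second is at most $\|Py\|(EJ(W_i))^{1/2}\le R\alpha(EJ(W_i))^{1/2}$. Hence $EJ(W_i)\lesssim L^2\alpha^2$, and (2.17) follows. $\square$

PROOF OF PROPOSITION 2.2. The operators $F$ and $e^{\theta G}$, $\theta\ge0$, are contractions, and

$$e^G-F=\int_0^1(1-\theta)e^{\theta G}G^2\,d\theta .$$

By telescoping and (2.16),

$$\|e^{nG}g-F^{n-m}e^{mG}g\|\le\sum_{i=m}^{n-1}\|e^{iG}G^2g\|\lesssim L^8\alpha .$$

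Let $N'$ be a Poisson variable with mean $m$. By (2.17),

$$\|F^{n-m}e^{mG}g-F^ng\|\le E|N'-m|\;\|F^{n-m}Gg\|\lesssim L^4\alpha .$$

Thus

$$\|e^{nG}g-F^ng\|\lesssim L^8\alpha . \tag{2.18}$$

It remains to remove the smoothing. For small $t$ the sums are integers, so we may replace $b_t$ by $\lfloor b_t\rfloor+1/2$. Take $z_0:=(-b_t/\sigma_t)_{t\in T}$ in the definition of $W_i$. Every small coordinate of $W_i$ then has absolute value at least $q$. For large $t$ we have $1/\sigma_t\le1$. Since $|T|e^{-q}\le1/n$, for every $i$ and every $b'\in\{b-h,b,b+h\}$,

$$g(W_i+(q+1)h)-n^{-1}\le I_{A_i(b')}\le g(W_i-(q+1)h)+n^{-1}. \tag{2.19}$$

Take $\lambda=n$. By (2.1), (2.3), (2.4) and (2.6), uniformly in $z_0$,

$$E|\partial_hg(W)|=\sum_{s\text{ large}}Ew_s(W)\lesssim\frac{R^3\Lambda^{1/2}}{n\alpha}\lesssim L^{9/2}\alpha .$$

So, for $i=N$, the expectations of the two bounds in (2.19) differ by $\lesssim L^{11/2}\alpha$. Together with (2.18), this proves the proposition. $\square$

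PROOF OF THEOREM 2.1. We may assume that $(V\log n)^8\alpha\le1$. Since $\mathcal C$ is countable, it suffices to consider a band which constrains finitely many sets.

Let $Q$ be the empirical measure of $n^4$ independent observations with law $P$. Draw $X_1',X_2',\dots$ from these observations with replacement, independently of $N$. The first $\max(n,N)$ draws use distinct observations, except with probability $\lesssim n^{-2}$. Given $N$ and that event, they are i.i.d. with law $P$. So, with an error $\lesssim n^{-2}$, we may replace $X_j$ by $X_j'$ in (1.1) and (1.3).

By Sauer's lemma, $\mathcal C$ has at most $(n^4+1)^V$ traces on the support of $Q$. Symmetrization therefore gives $E\sup_C|Q(C)-P(C)|\lesssim(V\log n)^{1/2}n^{-2}$. Hence, outside an event of probability $\lesssim\alpha$,

$$\sup_C|Q(C)-P(C)|\le\frac1{2n},\qquad|N-n|\le n. \tag{2.20}$$

Under (2.20), replacing $\chi(P(C))$ by $\chi(Q(C))$ in (1.3) changes $D_n(C)$ by at most 1. It does not change $D_n(C)$ at all if $\min(Q(C),1-Q(C))\le\alpha/4$.

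Now condition on $Q$ and use it as the underlying law. Since $\chi(1-p)=1-\chi(p)$, a set with $Q(C)>1/2$ may be replaced by its complement, with a change of sign. For each trace and each sign, keep only the most restrictive constraint. The band for $Z_n$ becomes an event $A_n(b)$ with $|T|\le2(n^4+1)^V$. Under (2.20), the band for $D_n$ lies between $A_N(b-h)$ and $A_N(b+h)$. Proposition 2.2, with $L\lesssim V\log n$, finishes the proof. $\square$

**3. A lower bound for arbitrary infinitely divisible processes.** An infinitely divisible variable which is close enough to a binomial one is an integer plus a compound Poisson variable. To improve on the Poisson approximation, this integer must be nonzero. We show that it cannot change along a fine chain of sets of probability at most $\alpha$.

Say that $Y$ has *drift* $\gamma$ and finite Lévy measure $\mu$ if

$$Ee^{i\xi Y}=\exp\Big(i\gamma\xi+\int(e^{i\xi x}-1)\,\mu(dx)\Big),$$

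where $\mu$ is a finite measure on $\mathbb R\setminus\{0\}$. This representation is unique. Every real infinitely divisible law with an atom has one (Sato, 1999, Theorem 27.4).

LEMMA 3.1. *Let $\Gamma$ be $\{0\}$ or $\mathbb Z$. Let $Y$ be a real infinitely divisible variable with $\Pr\{Y\in\Gamma\}\ge0.9$. Then its drift belongs to $\Gamma$, and $\mu(\mathbb R\setminus\Gamma)\le1/4$.*

PROOF. Let $\xi$ range over $\mathbb R$ if $\Gamma=\{0\}$, and over $2\pi\mathbb Z$ if $\Gamma=\mathbb Z$. Then $|Ee^{i\xi Y}|\ge0.8$, so

$$\int(1-\cos\xi x)\,\mu(dx)\le\log1.25<1/4.$$

Averaging over longer and longer ranges of $\xi$ gives the bound on $\mu$. Therefore $\Pr\{Y\in\gamma+\Gamma\}\ge e^{-1/4}>0.1$, and $\gamma+\Gamma$ must meet $\Gamma$. $\square$

THEOREM 3.2. *There are universal constants $\kappa>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $C_1,\dots,C_d\in\mathcal C$ and put $C_0:=\emptyset$. Suppose that:*

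(i) *$P(C_{l-1}\triangle C_l)\le1/(100n)$ for $1\le l\le d$.*

(ii) *$P(C_l)\le n^{-1/3}$ for $1\le l\le d$, and $P(C_d)\ge n^{-1/3}/2$.*

*Then every infinitely divisible process $D$ indexed by $\mathcal C$ satisfies*

$$\rho(Z_n,D)\ge\kappa\,n^{-1/3}.$$

PROOF. Write $\rho=\rho(Z_n,D)$. We may assume that $\rho\le\alpha/300$. Put $Y_0:=0$ and $Y_l:=D(C_l)$ for $l\ge1$.

The variance of $Z_n(C_l)$ is at most $\alpha^{-2}$. By Chebyshev's inequality, there is a set of at most $21/\alpha$ integers which contains $Z_n(C_l)$ with probability at least $0.99$. By (i), $Z_n(C_{l-1})=Z_n(C_l)$ with probability at least $0.99$. The event that both coordinates equal a given integer is a band. Summing over these integers, we get

$$\Pr\{Y_{l-1}=Y_l\in\mathbb Z\}\ge0.98-21\rho/\alpha\ge0.9 .$$

So each $Y_l$ has a drift $\gamma_l$ and a finite Lévy measure. Hence the infinitely divisible vector $(Y_{l-1},Y_l)$ has no Gaussian part and a finite Lévy measure, and $Y_l-Y_{l-1}$ has drift $\gamma_l-\gamma_{l-1}$. Lemma 3.1, with $\Gamma=\{0\}$, gives

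$$\gamma_d=\gamma_{d-1}=\dots=\gamma_0=0 .$$

Thus $Y:=Y_d$ has characteristic function $e^{\ell(\xi)}$, where

$$\ell(\xi)=\int(e^{i\xi x}-1)\,\mu(dx),\qquad \mu(\mathbb R\setminus\mathbb Z)\le1/4 .$$

We compare $Y$ with the binomial variable $B:=Z_n(C_d)$. Their distribution functions differ by at most $\rho$. Let $p:=P(C_d)$ and $\sigma:=(np)^{1/2}$, so that both $p$ and $1/\sigma$ are of order $\alpha$. Below, $0\le\xi\le1/\sigma$, and the constants in $O(\cdot)$ are universal.

The function $\ell_0(\xi):=n\log(1+p(e^{i\xi}-1))$ satisfies

$$\operatorname{Re}\ell_0(\xi)=-\tfrac12np(1-p)\xi^2+O(\alpha^2),\qquad \operatorname{Im}\ell_0(\xi)=np\xi+O(\alpha). \tag{3.1}$$

Integrate by parts on $\{|x-np|\le\alpha^{-1/3}\sigma\}$, and use Chebyshev's inequality for $B$ outside this interval. This gives $|e^{\ell(\xi)}-e^{\ell_0(\xi)}|\lesssim\alpha^{2/3}$. Now $|e^{\ell_0}|$ is bounded below, and $\delta:=\ell-\ell_0$ is continuous and vanishes at zero. So, for $n$ large,

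$$|\delta(\xi)|\lesssim\alpha^{2/3}. \tag{3.2}$$

In particular, $\int(1-\cos\xi x)\,\mu(dx)\lesssim1$. Averaging over $\xi\in[0,1/\sigma]$, we get $\mu\{|x|>\sigma\}\lesssim1$.

Consider the identity

$$1-\cos\xi x-\tan(\xi/2)\sin\xi x=1-\frac{\cos(\xi(x-1/2))}{\cos(\xi/2)}.$$

The right side is nonnegative for integers $x$ with $|x|\le\sigma$, and it is at least $-\xi^2$ for all real $x$. Integrating against $\mu$ gives

$$\operatorname{Re}\ell(\xi)+\tan(\xi/2)\operatorname{Im}\ell(\xi)\le O(\alpha^2).$$

This is the step which needs the drift to vanish. Inserting (3.1) and (3.2), we get

$$\operatorname{Re}\delta(\xi)\le-\tfrac12np^2\xi^2+O(\alpha^{5/3}).$$

Therefore, for $1/2\le\sigma\xi\le1$ and $n$ large,

$$\operatorname{Re}\big[e^{-inp\xi}(e^{\ell(\xi)}-e^{\ell_0(\xi)})\big]=|e^{\ell_0(\xi)}|\big(\operatorname{Re}\delta(\xi)+O(\alpha^{4/3})\big)\le-c\alpha, \tag{3.3}$$

with a universal $c>0$.

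Fix a smooth probability density $\phi$ supported in $[1/2,1]$, and let

$$k(x):=\int\phi(u)\cos\big(u(x-np)/\sigma\big)\,du .$$

This is a translate and dilate of a fixed Schwartz function, so its total variation is a universal constant. By (3.3) and integration by parts,

$$c\alpha\le|Ek(Y)-Ek(B)|\lesssim\rho .\qquad\square$$

Conditions (i) and (ii) hold for the half-lines $(-\infty,t]$, $t\in\mathbb Q$, under any continuous law. This class has VC dimension one, so Theorems 2.1 and 3.2 give (1.2). For a continuous law, they also show that the distance from the empirical distribution function to the infinitely divisible processes is $n^{-1/3+o(1)}$.

Observe that the proof of Theorem 3.2 only tests two coordinates at a time, and that $d$ may be taken of order $n^{2/3}$. In the other direction, Proposition 2.2 gives the bound $K(\log nd)^8n^{-1/3}$, on rectangles, for the $n$-fold convolution of any law on $\{0,1\}^d$. So, for these laws, $1/3$ is also the best exponent which is compatible with a polylogarithmic dependence on the dimension.

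**4. An application to weighted triangular arrays.** In Arcones (1999), the limit of a row sum may combine an infinitely divisible process with a random series. For weighted indicators and rows containing large i.i.d. groups, Theorem 2.1 gives a nonasymptotic form of this description.

COROLLARY 4.1. *Let $T$ be countable, let $\omega_1,\dots,\omega_k$ be real functions on $T$, and let*

$$Z(t):=\sum_{i=1}^k\omega_i(t)\sum_{j=1}^{n_i}I_{C_{i,t}}(X_{i,j})+\Xi(t),$$

*where $\Xi$ is any real process. Suppose that:*

(i) *The variables $X_{i,j}$ and the process $\Xi$ are independent.*

(ii) *For each $i$, $n_i\ge9$ and $X_{i,1},\dots,X_{i,n_i}$ have a common law.*

(iii) *For each $i$, the class $\{C_{i,t}:t\in T\}$ has VC dimension at most $V\ge1$.*

*Let $D^{(1)},\dots,D^{(k)}$ be the processes (1.3) corresponding to the $k$ groups, independent of each other and of $\Xi$. Then $D(t):=\sum_i\omega_i(t)D^{(i)}(C_{i,t})$ is infinitely divisible, and*

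$$\rho(Z,D+\Xi)\lesssim\sum_{i=1}^k(V\log n_i)^8n_i^{-1/3}.$$

PROOF. Replace one group at a time. Given all the other terms, a band for the sum is a band for the process of the group being replaced, possibly an empty one. Apply Theorem 2.1 conditionally. $\square$

The process $\Xi$ may contain the centering and all the exceptional summands. In particular, the same bound holds for the Kolmogorov distance between the laws of $\sup_t|Z(t)|$ and $\sup_t|D(t)+\Xi(t)|$. No envelope condition is imposed on the weights, and the row sums need not converge.
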